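# The Price of Unknown Heteroscedasticity: Minimax Exponents for Contextual Bandits with Realized-Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A realized-cost constraint requires that every action of a bandit algorithm be unlikely to produce a cost above a threshold. Dragazis and Pacchiano obtained $\tilde O(d\sqrt T)$ regret under this constraint when a continuous action scales the noise in a known way, and asked about more general heteroscedasticity. We study a model in which the largest safe action is linear in the context and the cost distribution is otherwise adversarial, except that the steepness of its risk curve is known up to a factor $1-\rho$.

The minimax regret exponent turns out to form a staircase $\frac12,\frac34,\frac56,\dots$. Away from the transitions, and up to a factor $\tilde O(d)$, the regret is $T^{1-1/(2K)}$, where $K$ is the least integer with $\rho^K\lesssim d^{-1/2}$. Hence any fixed $\rho>0$ excludes every bound $\mathrm{poly}(d)\,T^{\beta}$ with $\beta<1$, even for i.i.d. contexts and Gaussian costs with known mean. The upper bound extends to general classes through the eluder dimension. For smooth risk curves, $\sqrt T$ regret returns after a burn-in of $d^{\Theta(\log\log d)}$ rounds. If safety is averaged over the learner's randomization, $\mathrm{poly}(d)\sqrt T$ regret is attainable for every $\rho<1$.

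## 1 Introduction

In a bandit problem with stage-wise constraints, the learner must act safely in every round while it learns. For linear constraints on the expected cost, regret $\tilde O(d\sqrt T)$ is attainable [1, 2, 3]. The rate is the same whether the constraint applies to the action played or to the distribution it is drawn from [3]. For general classes, the eluder dimension takes the place of $d$ [3, 4, 5].

In dose selection, the relevant quantity is the probability of a toxic outcome. Controlling it for each patient is a classical goal, usually pursued under a parametric or Gaussian-process model of the response [6, 7, 8]. Dragazis and Pacchiano [9] formulate it as a contextual bandit with cost $C_t=g(\alpha_t)(\langle X_t,\mu^\star\rangle+\xi_t)$ and constraint $\mathbb P(C_t>\tau)\le\delta$. They prove $\tilde O(d\sqrt T)$ regret against a sub-Gaussian surrogate of the feasible set, and leave heteroscedasticity beyond this form open.

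Because $g$ is known in their model, dividing by $g(\alpha_t)$ reveals what any other dose would have done. A harmless dose is as informative as a dangerous one. When the noise depends on the patient and the dose in an unknown way, the learner must instead locate the boundary of the safe set from one side. This raises the following question.

> *If the safe dose is linear but the cost distribution is unknown, what does it cost never to exceed that dose?*

We let the cost distribution change arbitrarily with the round, context and dose. We require only that its risk curve cross $\delta$ at the safe dose, with steepness known up to a factor $1-\rho$. The comparator is the best dose in the exact feasible set. Let $\delta'$ be the allowed probability of ever overdosing. Our contributions are as follows.

- **Upper bound (Theorem 1).** If $\rho^K\sqrt d\lesssim1$, a safe algorithm has regret $\tilde O\big(d\sqrt T\,(T/\delta')^{\frac{K-1}{2K}}\big)$. The theorem covers general function classes and adaptive adversaries.
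- **Lower bound (Theorem 2).** If $\rho^{K-1}\sqrt d\gtrsim1$, every safe algorithm has regret $\tilde\Omega\big(\min\{T,\sqrt T\,(T/\delta')^{\frac{K-1}{2K}}\}\big)$. The exponents of $T$ and $1/\delta'$ both match the upper bound.
- **Smooth risk curves (Theorem 3).** At $\delta'=1/d$, regret $\tilde O(d\sqrt T)$ is attainable after $d^{\Theta(\log\log d)}$ rounds, and a burn-in of this order is necessary.
- **Safety in expectation (Theorem 4).** This weaker requirement admits $\mathrm{poly}(d)\sqrt T$ regret. The two notions of safety in [3] therefore have different minimax exponents here.

The scale $d^{-1/2}$ is familiar from misspecified linear bandits [10, 11], and our lower bound borrows their Johnson–Lindenstrauss embedding. There, an additive error produces an error floor. Our error vanishes at the boundary, much as gap-adjusted reward misspecification vanishes at the optimum [12], but safety restricts access to that boundary. Our forecaster is a square-loss version of the betting estimator of Appel and Kosoy [13] for set-valued models. Building a safe set from an online forecaster follows [5]. The new ingredients are a randomized ladder of uncertified doses and a hierarchy of hidden hazards which shows that the ladder is necessary.

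## 2 Model and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Phi$ for the standard normal distribution function, and $|I|$ for the length of an interval. For a finitely supported distribution $\pi$, let $\langle u,v\rangle_\pi=\sum_\alpha\pi(\alpha)u(\alpha)v(\alpha)$, with norm $\|\cdot\|_\pi$ and distance $\mathrm{dist}_\pi$. The symbols $\tilde O,\tilde\Omega,\lesssim,\gtrsim$ hide logarithmic factors.

A point $x$ is *$\epsilon$-dependent* on $x_1,\dots,x_n$ if all $f,f'\in\mathcal F$ with $\sum_i(f-f')^2(x_i)\le\epsilon^2$ satisfy $|f-f'|(x)\le\epsilon$. The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which, for some $\epsilon'\ge\epsilon$, no point is $\epsilon'$-dependent on its predecessors [4].

Each round $t\in[T]$ proceeds as follows.

1. Knowing the history, the environment chooses a context $X_t$ and a cost distribution for every dose. It reveals $X_t$.
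2. The learner chooses a dose $\alpha_t\in[0,1]$, possibly at random.
3. The learner observes a reward $R_t$ and a real-valued cost $C_t$.

The *risk curve* $p_t(\alpha)$ is the probability that the cost exceeds $\tau$ under the distribution chosen for dose $\alpha$.

### 2.1 Assumptions

The learner knows $\rho\in[0,1)$ and a nominal curve $\Psi:[-1,1]\to[0,1]$ with $\Psi(0)=\delta$ and $0<c\le\Psi'\le L$. Let $\mathcal H$ be the set of $L$-Lipschitz functions $h:[-1,1]\to[0,1]$ such that
$$h(u)\text{ lies between }\Psi((1-\rho)u)\text{ and }\Psi(u)\text{ for every }u.$$
This set is convex and compact. With $\ell=c(1-\rho)$, its members satisfy
$$h(u)\ge\delta+\ell u\quad\text{and}\quad h(-u)\le\delta-\ell u\qquad(u\ge0).\tag{1}$$

**Assumption 1 (Safe dose).** A known class $\mathcal F$ of functions with values in $[\frac12,1]$ contains a function $m$ such that, in every round, $p_t(\alpha)=h_t(\alpha-m(X_t))$ for some $h_t\in\mathcal H$.

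Thus $p_t(\alpha)=\Psi\big(s_t(\alpha)(\alpha-m(X_t))\big)$, where the steepness $s_t(\alpha)\in[1-\rho,1]$ is unknown. Nothing else is assumed about the cost.

For example, the model of [9] with $N(0,\sigma^2)$ noise has risk $\Phi\big((\langle x,\mu^\star\rangle-\tau/g(\alpha))/\sigma\big)$. Measuring the dose by a suitable affine function of $-1/g(\alpha)$ gives the case $\rho=0$ with $m$ affine, provided the constraint binds within the dose range.

**Assumption 2 (Reward).** We have $R_t=r(X_t,\alpha_t)+\xi^r_t$, where $\xi_t^r$ is conditionally centered and 1-sub-Gaussian. The function $r$ lies in a known class $\mathcal G$ of $[-1,1]$-valued functions that are 1-Lipschitz in the dose.

Let $D\ge4$ be an upper bound on $\dim_E(\mathcal F,1/T)$. Let $\mathcal N\subseteq\mathcal F$ be a finite sup-norm $1/(LT)$-cover of $\mathcal F$, and set
$$B=22\log(3|\mathcal N|/\delta').$$
The *linear case* has contexts in the unit ball of $\mathbb R^d$ and
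$$\mathcal F_{\rm lin}=\{x\mapsto b+\langle x,\mu\rangle:\ |b-\tfrac34|+\|\mu\|_2\le\tfrac14\}.$$
In this case $D=O(d\log T)$ [4] and $B=\tilde O(d)$.

### 2.2 Constraint Formulation

By (1), the doses with $p_t(\alpha)\le\delta$ are exactly those in $[0,m(X_t)]$. An algorithm is **$\delta'$-safe** if, on every instance,
$$\mathbb P\big(\alpha_t\le m(X_t)\text{ for all }t\in[T]\big)\ge1-\delta'.$$
As in [9], $\delta$ governs the noise in the cost and $\delta'$ governs mistakes in learning. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_{\alpha\le m(X_t)}r(X_t,\alpha)-r(X_t,\alpha_t)\Big).$$

## 3 Proposed Algorithm

Observations made at distance $w$ below the safe dose locate it to within about $\rho w$ on most contexts. To certify it on every context, the error must fall to $w/\sqrt D$. Our algorithm therefore sometimes acts on an uncertified estimate, rarely enough that it is unlikely ever to meet an exceptional context. These rounds give accuracy $\rho^2w$, which is used more rarely still, and so on.

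**Probes.** Let $\mathcal P(y)=\{\alpha\mapsto h(\alpha-y):h\in\mathcal H\}$ be the set of risk curves with safe dose $y$. A *probe rule* assigns to each interval $I=[a,a+w]\subseteq[\frac12,1]$ a finitely supported distribution $\pi_I$ on $[a-w,a+w]$. The rule is *conservative* if $\pi_I$ is always supported on $[a-w,a]$. It has *modulus* $(\varphi,\Lambda)$, with $\varphi$ nondecreasing and $\Lambda\ge1$, if
$$|y-y'|\le\varphi(w)+\Lambda\|p-p'\|_{\pi_I}\quad\text{for all }y,y'\in I,\ p\in\mathcal P(y),\ p'\in\mathcal P(y').\tag{2}$$

**Lemma 1.** The point mass at $a$ is a conservative probe rule with $\varphi(w)=\rho w$ and $\Lambda=\max\{1,1/c\}$.

**Forecasts.** We keep a probability vector $W$ on $\mathcal N$, initially uniform. The forecast for a probe $\pi$ is a function on its support,
$$\hat p\in\arg\min_v\sum_{f\in\mathcal N}W(f)\,\mathrm{dist}_\pi\big(v,\mathcal P(f(X_t))\big)^2.\tag{3}$$
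Let $\hat p+s_f$ be the projection of $\hat p$ onto $\mathcal P(f(X_t))$ in $\|\cdot\|_\pi$. If $\alpha_t$ is drawn from $\pi$, we set $Y_t=\mathbf 1\{C_t>\tau\}$ and update
$$W(f)\leftarrow W(f)\Big(1+\tfrac14s_f(\alpha_t)\big(Y_t-\hat p(\alpha_t)\big)\Big).\tag{4}$$

**Rewards.** Let $U_t$ be the upper envelope of the least-squares confidence set for $r$ from [4]. It is 1-Lipschitz in the dose. By the confidence-set and sum-of-widths bounds of [4], the following event $\mathcal E_r$ has probability at least $1-\delta'/3$ for any adaptive play: $r\le U_t$ for all $t$, and
$$\sum_t(U_t-r)(X_t,\alpha_t)\le\mathcal R_{\mathcal G}:=O\Big(\sqrt{\dim_E(\mathcal G,T^{-2})\,T\log(3N_{\mathcal G}/\delta')}\Big).$$
Here $N_{\mathcal G}$ is the sup-norm covering number of $\mathcal G$ at scale $T^{-2}$. For $d$-dimensional linear rewards, $\mathcal R_{\mathcal G}=\tilde O(d\sqrt T)$.

### 3.1 Construction of the Escalation Ladder

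The parameters are a probe rule, a number of rungs $K\ge1$, and $q\in(0,\frac12]$. Set
$$\gamma=\sqrt{6qB/\delta'},\qquad q_k=\frac{q^k}{\sum_{j=0}^{K-1}q^j}\quad(0\le k<K).$$
Then $q_k\ge q^k/2$ and $\sum_{j>k}q_j\le2q\,q_k$.

**Algorithm 1 (Randomized Escalation).** In round $t$:

1. Let $\mathcal F_t=\{f\in\mathcal F:\sum_{s<t}\lambda_s(f)\le B\}$, or $\mathcal F$ if this set is empty. Let $I_{t,0}=[a_t,a_t+w_t]$ be the smallest closed interval containing $\{f(X_t):f\in\mathcal F_t\}$.
2. Let $\alpha_t^+$ maximize $U_t(X_t,\cdot)$ on $[0,a_t+w_t]$. If $\alpha_t^+\le a_t$, play it, set $\lambda_t\equiv0$, and end the round. Otherwise call $t$ a *ladder round*.
3. For $k=0,\dots,K-1$, compute the forecast $\hat p_{t,k}$ for the probe $\pi_{t,k}=\pi_{I_{t,k}}$, and put $e_{t,k}(y)=\mathrm{dist}_{\pi_{t,k}}(\hat p_{t,k},\mathcal P(y))$. Let $I_{t,k+1}$ be the smallest closed interval containing $\{y\in I_{t,k}:e_{t,k}(y)\le\gamma\}$. If this set is empty, use the left endpoint of $I_{t,k}$.
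4. Draw a rung $k_t$ from $(q_k)$, play $\alpha_t\sim\pi_{t,k_t}$, and apply (4) for that probe.
5. Set $\lambda_t(f)=\sum_kq_k\,e_{t,k}(f(X_t))^2$ for all $f\in\mathcal F$.

Only $I_{t,0}$ is a confidence interval. The higher rungs may exclude $m(X_t)$ in many rounds.

## 4 The "Good Event"

The analysis uses the intersection $\mathcal E$ of three events:

- the reward event $\mathcal E_r$;
- $\mathcal E_m=\{\sum_{t\le T}\lambda_t(m)\le B\}$, on which $m\in\mathcal F_t$ for all $t$;
- $\mathcal E_A=\{m(X_t)\in I_{t,k_t}\text{ in every ladder round}\}$.

**Lemma 2.** We have $\mathbb P(\mathcal E)\ge1-\delta'$. If the probe rule is conservative, then every dose played on $\mathcal E$ is safe.

## 5 Regret Analysis – General Function Classes

We first reduce the regret to the widths $w_t$, and then count the rounds at each width.

**Lemma 3.** On $\mathcal E$, $\ \mathcal R(T)\le\mathcal R_{\mathcal G}+2\sum_{\text{ladder rounds}}w_t$.

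Define $\omega_0(w)=w$ and $\omega_{k+1}(w)=\varphi(\omega_k(w))+2\Lambda\gamma$.

**Lemma 4.** Suppose that $w\in[2/T,\frac12]$ and $k\in[K]$ satisfy $\varphi(\omega_{k-1}(w))\le w/(8\sqrt D)$. On $\mathcal E$, the number of ladder rounds with $w_t\in(w/2,w]$ is at most
$$\frac{80\,D\Lambda^2B}{q^{k-1}w^2}.$$

**Theorem 1.** Let $K\ge1$ satisfy $\rho^K\le1/(16\sqrt D)$. Run Algorithm 1 with the probe of Lemma 1 and $q=\min\{\frac12,(\delta'/T)^{1/K}\}$. Then the algorithm is $\delta'$-safe, and with probability at least $1-\delta'$,
$$\mathcal R(T)\le\mathcal R_{\mathcal G}+O\Big(K\Lambda\sqrt{DBT}\;\big(T/\delta'\big)^{\frac{K-1}{2K}}\Big).$$

In the linear case, $K=1$ gives $\tilde O(d\sqrt T)$ whenever $\rho\lesssim d^{-1/2}$. All proofs are in the appendix.

## 6 Lower Bound – Linear Case

Fix $\delta<\frac12$ and $\tau>0$, and put $z=\Phi^{-1}(1-\delta)$. In this section,
$$\Psi(u)=\Phi\big(-z(1-u/2)\big),\qquad\mathcal F=\mathcal F_{\rm lin},\qquad r(x,\alpha)=\alpha.\tag{5}$$

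**Theorem 2.** There are universal constants $c_1,C_1>0$ with the following property. Let $K\ge2$, $\delta'\le1/128$ and $T/\delta'\ge(100K)^K$, and suppose that
$$\rho^{K-1}\sqrt d\ge C_1K\log^{3/2}(T/\delta').$$
Then there is an instance on which every $\delta'$-safe algorithm, with probability at least $1/3$, has
$$\mathcal R(T)\ge\frac{c_1}{\log(T/\delta')}\min\Big\{T,\ \sqrt T\,\big(T/\delta'\big)^{\frac{K-1}{2K}}\Big\}.$$

The proof uses only instances with i.i.d. contexts and mean-zero Gaussian costs. Their variance is a known function of the dose and of $m(x)$. So the bound already holds in a well-specified parametric model in which the real-valued cost is observed.

The construction nests $K-1$ groups of sensitive patients, with rarer groups being more sensitive. The identity of a rare group can be inferred from the responses of a more common one. Those responses become visible only at doses that endanger the rarer group, which forces the learner to climb one rung at a time.

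Let $\mathcal R^\star$ be the infimum of all $R$ such that some $\delta'$-safe algorithm has $\mathcal R(T)\le R$ with probability at least $3/4$ on every instance of (5).

**Corollary 1.** Fix $\delta<\frac12$ and $\delta'\le1/128$. In (a) and (b), let $d\to\infty$ with $\log T/\log^2d\to\infty$ and $\log T=d^{o(1)}$.

(a) If $\rho=d^{-a}$ with $\frac1{2K}<a<\frac1{2K-2}$ for a fixed $K\ge2$, then $\mathcal R^\star=T^{1-\frac1{2K}+o(1)}$.

(b) If $\rho\in(0,1)$ is fixed, then $\mathcal R^\star=T^{\,1-(1+o(1))\log(1/\rho)/\log d}$.

(c) If $\rho\in(0,1)$ and $\beta<1$ are fixed and $\mathcal R^\star\le F(d)\,T^\beta$ for all $T$, then $F(d)\ge\exp(\Omega(d^{1/3}))$.

## 7 Smooth Risk Curves and Safety in Expectation

Let $\mathcal H_M$ consist of the $h\in\mathcal H$ that have an $M$-Lipschitz derivative. Lemmas 1–4 hold with this compact convex class in place of $\mathcal H$. A probe with two doses now measures the unknown slope, so each rung roughly squares the error.

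**Theorem 3.** Suppose that $h_t\in\mathcal H_M$ in every round.

(a) There is a $\delta'$-safe version of Algorithm 1 that satisfies, with probability at least $1-\delta'$,
$$\mathcal R(T)\le\mathcal R_{\mathcal G}+C\sqrt{DBT}+\big(CD^2B/\delta'\big)^{\log_2\log D+C},$$
where $C$ depends only on $c,\rho,M$.

(b) In setting (5), fix $\rho\in(0,1)$ and $M\ge\|\Psi'\|_\infty+\|\Psi''\|_\infty$. Let $\delta'=1/d$ and $T=d^{\lfloor\log\log d\rfloor}$. For large $d$, there is an instance on which every $\delta'$-safe algorithm has $\mathcal R(T)\ge T/\log^2d$ with probability at least $1/3$.

In the linear case with $\delta'=1/d$, part (a) gives $\tilde O(d\sqrt T)$ for all $T\ge d^{C'\log\log d}$, for a constant $C'$. By part (b), the exponent $\log\log d$ has the right order.

Finally, call an algorithm *$\delta'$-safe in expectation* if, with probability at least $1-\delta'$, in every round the average of $p_t$ over the learner's distribution of doses is at most $\delta$. The comparator is unchanged.

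**Theorem 4.** Under Assumptions 1 and 2, for every $\rho<1$, there is a version of Algorithm 1 that is $\delta'$-safe in expectation and satisfies, with probability at least $1-\delta'$,
$$\mathcal R(T)\le\mathcal R_{\mathcal G}+C\,D^{3/4}\sqrt{BT},$$
where $C$ depends only on $c,\rho,L$.

## 8 Conclusions

A linear safe dose does not by itself permit safe learning at the usual rate. The rate is set by the number of uncertified escalations needed to shrink the error by a factor $\sqrt d$. This number is one for a known scaling law, of order $\log\log d$ for smooth risk curves, and about $\log d/(2\log(1/\rho))$ in general.

Several questions remain. Our upper and lower bounds differ by a factor $\tilde O(d)$, and they leave a polylogarithmic window in $\rho$ at each transition. Theorem 2 does not address horizons beyond $\exp(O(d^{1/3}))$. The algorithm needs a bound on $\rho$. It also keeps weights on a cover of $\mathcal F$, so it is not computationally efficient.

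---

# Appendix

## A Probes

### A.1 Proof of Lemma 1

Let $y>y'$ lie in $[a,a+w]$. If $y-y'\le\rho w$, then (2) is immediate. Otherwise, note that
$$p(a)\le\Psi\big(-(1-\rho)(y-a)\big),\qquad p'(a)\ge\Psi\big(-(y'-a)\big).$$
The second argument exceeds the first by $y-y'-\rho(y-a)\ge y-y'-\rho w>0$. Hence $p'(a)-p(a)\ge c(y-y'-\rho w)$, which gives (2). ∎

## B Good Event

### B.1 Proof of Lemma 2

Let $\mathbb E_t$ condition on the history and on the environment's choices in round $t$. All intervals and forecasts of round $t$, and the function $\lambda_t$, are determined by this information.

**The weights.** The optimality condition for (3) is $\sum_fW(f)s_f=0$ on the support of the probe. Thus $\hat p$ is an average of its projections, so $\hat p\in[0,1]$ and $|s_f|\le1$. The same condition shows that (4) preserves the total weight.

**The event $\mathcal E_m$.** Choose $f^\circ\in\mathcal N$ within $1/(LT)$ of $m$. In a ladder round, let $s_{t,k}$ be the vector $s_{f^\circ}$ at rung $k$, and set
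$$S_t=\sum_kq_k\|s_{t,k}\|^2_{\pi_{t,k}},\qquad Z_t=\tfrac14s_{t,k_t}(\alpha_t)\big(Y_t-\hat p_{t,k_t}(\alpha_t)\big).$$
In other rounds set $S_t=Z_t=0$. Since $W(f^\circ)\le1$, we have $\prod_t(1+Z_t)\le|\mathcal N|$.

The curve $p^\circ=h_t(\cdot-f^\circ(X_t))$ lies in $\mathcal P(f^\circ(X_t))$ and is within $1/T$ of $p_t$. The projection inequality gives $\langle s_{t,k},p^\circ-\hat p_{t,k}\rangle_{\pi_{t,k}}\ge\|s_{t,k}\|_{\pi_{t,k}}^2$. Therefore
$$\mathbb E_tZ_t\ge\frac{S_t}4-\frac1{4T},\qquad\mathbb E_tZ_t^2\le\frac{S_t}{16}.$$
Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$, we obtain
$$\mathbb E_t(1+Z_t)^{-1}\le\exp\Big(-\frac{S_t}8+\frac1{4T}\Big).$$
So the product $\prod_t e^{S_t/8-1/(4T)}(1+Z_t)^{-1}$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta'/3$,
$$\sum_tS_t\le2+8\log(3|\mathcal N|/\delta').$$
Every curve in $\mathcal P(f^\circ(X_t))$ is within $1/T$ of one in $\mathcal P(m(X_t))$. Hence $\lambda_t(m)\le2S_t+2/T^2$, and $\sum_t\lambda_t(m)\le6+16\log(3|\mathcal N|/\delta')\le B$.

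**The event $\mathcal E_A$.** Let $G_t=\{\sum_{s\le t}\lambda_s(m)\le B\}$, which is determined before $k_t$ is drawn. On $G_t$ we have $m(X_t)\in I_{t,0}$. Then $m(X_t)\notin I_{t,k_t}$ requires $e_{t,k}(m(X_t))>\gamma$ for some $k<k_t$. The conditional probability of this is at most
$$\sum_k2q\,q_k\mathbf 1\{e_{t,k}(m(X_t))>\gamma\}\le\frac{2q}{\gamma^2}\lambda_t(m).$$
Since $\sum_t\mathbf 1_{G_t}\lambda_t(m)\le B$ always, we get $\mathbb P(\mathcal E_m\setminus\mathcal E_A)\le2qB/\gamma^2=\delta'/3$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta'$.

**Safety.** On $\mathcal E$, a dose played in step 2 is at most $a_t\le m(X_t)$. A conservative probe plays at most the left endpoint of $I_{t,k_t}$, and this interval contains $m(X_t)$. ∎

## C Regret Analysis – General Function Classes

### C.1 Proof of Lemma 3

On $\mathcal E$ we have $m(X_t)\le a_t+w_t$, so the best safe reward is at most $U_t(X_t,\alpha_t^+)$. Outside ladder rounds, $\alpha_t=\alpha_t^+$. In a ladder round, $I_{t,k_t}\subseteq I_{t,0}$, so both doses lie in $[a_t-w_t,a_t+w_t]$. Hence $U_t(X_t,\alpha_t^+)\le U_t(X_t,\alpha_t)+2w_t$. Sum over $t$ and use $\mathcal E_r$. ∎

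### C.2 Proof of Lemma 4

Let $\mathcal T$ be the set of rounds to be counted, and suppose $n=|\mathcal T|\ge1$. Apply (2) to the projections of $\hat p_{s,j}$ onto $\mathcal P(y)$ and $\mathcal P(y')$, for any two points $y,y'$ retained in step 3. This gives $|I_{s,j+1}|\le\varphi(|I_{s,j}|)+2\Lambda\gamma$. Thus $|I_{s,j}|\le\omega_j(w)$ for $s\in\mathcal T$.

We use the bucketing argument of [4]. Process $\mathcal T$ in order. Put each context in the first bucket on which it is not $(w/2)$-dependent, opening a new bucket if necessary. A bucket holds at most $D$ contexts. So the round $t$ that opens the last bucket is $(w/2)$-dependent on at least $n/D-1$ disjoint sets of earlier contexts. Choose $f,f'\in\mathcal F_t$ with $|f-f'|(X_t)>w/2$. Then
$$\sum_{s\in\mathcal T,\ s<t}(f-f')^2(X_s)\ge\Big(\frac nD-1\Big)\frac{w^2}4.\tag{6}$$

We now bound this sum from above. On $\mathcal E$ the sets $\mathcal F_s$ are nested, so $f(X_s),f'(X_s)\in I_{s,0}$ for $s<t$.

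Call $s$ *exceptional* if one of these two values has $e_{s,j}>\gamma$ at some rung $j\le k-2$. The corresponding function then has
$$\lambda_s\ge q^{k-2}\gamma^2/2\ge3q^{k-1}B.$$
Both functions have total loss at most $B$, so there are at most $q^{-(k-1)}$ exceptional rounds. Each contributes at most $\frac14$ to the sum.

In every other round, both values lie in $I_{s,k-1}$, and (2) gives
$$(f-f')^2(X_s)\le\frac{2w^2}{64D}+4\Lambda^2\Big(e_{s,k-1}(f(X_s))^2+e_{s,k-1}(f'(X_s))^2\Big).$$
For each function, the squared errors sum to at most $B/q_{k-1}\le2Bq^{-(k-1)}$. Comparing with (6) yields
$$\frac7{32}\cdot\frac{nw^2}D\le17\Lambda^2Bq^{-(k-1)},$$
which proves the lemma. ∎

### C.3 Proof of Theorem 1

Safety follows from Lemmas 1 and 2. Put $\epsilon=32K\Lambda\gamma\sqrt D$, so that $\epsilon^2=6144K^2\Lambda^2DBq/\delta'$. For $w\ge\epsilon$,
$$\varphi(\omega_{K-1}(w))\le\rho^Kw+2K\Lambda\gamma\le\frac w{8\sqrt D}.$$
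Group the ladder rounds by the dyadic number $w$ with $w_t\in(w/2,w]$. Scales below $\max\{\epsilon,2/T\}$ contribute at most $T\epsilon+2$ to $\sum w_t$.

If $q=\frac12$, then $\epsilon>1$ and there are no other scales. Otherwise $q^K=\delta'/T$, and Lemma 4 with $k=K$ bounds the contribution of the other scales by
$$\frac{160D\Lambda^2B}{q^{K-1}\epsilon}\le\frac{\epsilon\delta'}{q^K}=T\epsilon.$$
Finally, $T\epsilon\le79K\Lambda\sqrt{DBT}\,(T/\delta')^{(K-1)/(2K)}$. Apply Lemma 3. ∎

## D Lower Bound – Linear Case

### D.1 A general construction

Consider functions $\iota_e:[-1,1]\to[-1,1]$, indexed by $e\in[0,\frac18]$, with $\iota_0(u)=(1-\rho)u$. Suppose that each $\Psi\circ\iota_e$ lies in the shape class under study. At a context with safe dose $m=\frac34-e$, let the cost of dose $\alpha$ be $N(0,\sigma_e(\alpha)^2)$, where
$$\sigma_e(\alpha)=\frac{\tau}{z\,\big(1-\iota_e(\alpha-m)/2\big)}.$$
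Its risk is $\Psi(\iota_e(\alpha-m))$, so Assumption 1 holds. Rewards are noiseless. The *null instance* has $m\equiv\frac34$.

Call $v=\frac34-\alpha$ the *depth* of a dose, and put $b_e(v)=\iota_e(e-v)-\iota_0(-v)$. Let $\psi$ be nondecreasing with $\psi(v)\le v$. We say that the family *hides* $\psi$ if $0\le b_e\le e$ everywhere, and $b_e(v)=0$ whenever $v>0$ and $e\le\psi(v)$.

**Proposition 1.** There are universal constants $c_0,C_0>0$ with the following property. Let the family hide $\psi$, let $\delta'\le1/128$, and put $\Gamma=\log(T/\delta')$. Let $J\ge1$ and $Q\ge2$ be integers with
$$32\delta'Q^J\le T\le\delta'Q^{J+1},\qquad\text{and set}\qquad\epsilon=\frac{c_0}{\Gamma\max\{1,\sqrt{Q\delta'}\}}.$$
Suppose that $0=v_0<\dots<v_J=\epsilon$ and $\zeta>0$ satisfy
$$v_j+\zeta\le\psi(v_{j+1})\quad(0\le j<J),\qquad d\ge C_0(\epsilon/\zeta)^2\Gamma^3.$$
Then, for a suitable i.i.d. context distribution, every $\delta'$-safe algorithm has $\mathcal R(T)\ge\epsilon T/2$ on the null instance with probability at least $1/3$.

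**Proof.**

*Step 1: contexts and alternatives.* Let $n=\lceil8\log(8TJ)\rceil=O(\Gamma)$. Let $\Theta=[n]\times[Q]^J$, viewed as the leaves of $n$ trees, and let $\nu$ be the uniform distribution on $\Theta$. Write $\mathrm{pre}(a,a')$ for the length of the common prefix of two strings. The kernel
$$\mathsf k\big((i,a),(i',a')\big)=\mathbf 1\{i=i'\}\,\frac{v_{\mathrm{pre}(a,a')}}\epsilon=\sum_{j=1}^J\frac{v_j-v_{j-1}}\epsilon\mathbf 1\{i=i',\ \mathrm{pre}(a,a')\ge j\}$$
is positive semidefinite with unit diagonal. It is therefore a Gram matrix of unit vectors.

The Johnson–Lindenstrauss lemma maps $|\Theta|$ unit vectors into $\mathbb R^d$ while preserving all inner products, including squared norms, to within $\eta$, provided $d\ge C\eta^{-2}\log|\Theta|$. Here $\log|\Theta|=O(\Gamma)$. For large $C_0$, we thus obtain vectors $\mathbf u_\theta\in\mathbb R^d$ with
$$|\langle\mathbf u_\theta,\mathbf u_{\theta'}\rangle-\mathsf k(\theta,\theta')|\le\frac\zeta{2n\epsilon}\qquad\text{for all }\theta,\theta'\in\Theta.$$
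Since $\zeta\le\epsilon$, their norms are at most 2.

In round $t$, draw independent uniform strings $A_t^1,\dots,A_t^n\in[Q]^J$, which we may reveal to the learner. Set
$$X_t=\frac1{2n}\sum_{i=1}^n\mathbf u_{(i,A_t^i)},\qquad e_\theta(x)=\frac\zeta2+2n\epsilon\langle x,\mathbf u_\theta\rangle,\qquad m_\theta=\frac34-e_\theta.$$
Then $\|X_t\|_2\le1$. For small $c_0$ we have $m_\theta\in\mathcal F_{\rm lin}$ and $\epsilon\le\frac1{16}$. For $\theta=(i,a)$ and $j=\mathrm{pre}(a,A_t^i)$,
$$v_j\le e_\theta(X_t)\le v_j+\zeta\le2\epsilon.\tag{7}$$
Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of the interaction under $m_\theta$ and under the null.

*Step 2: the risk and information of one dose.* For $0\le j\le J$ define
$$S_{t,j}=\{(i,a)\in\Theta:\mathrm{pre}(a,A_t^i)\ge j\},\qquad\nu(S_{t,j})=Q^{-j}.$$
Let $j_t$ be the least $j\in[J]$ such that $v_j$ exceeds the depth of $\alpha_t$, or $J+1$ if there is none. Call round $t$ a *gamble* if $j_t\le J$, and say that a gamble *hits* every $\theta\in S_{t,j_t}$. By (7), two facts hold.

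- If round $t$ hits $\theta$, then $\alpha_t>m_\theta(X_t)$.
- If $\theta\notin S_{t,j_t-1}$, then $j_t\ge2$, the depth is at least $v_{j_t-1}$, and $e_\theta(X_t)\le v_{j_t-2}+\zeta\le\psi(v_{j_t-1})$. So the cost has the same conditional law under $\theta$ and under the null.

With $e=e_\theta(X_t)$, put $\eta_t(\theta)=1-\sigma_0(\alpha_t)^2/\sigma_e(\alpha_t)^2$, and let $V_t(\theta)=\sum_{s\le t}\eta_s(\theta)^2$. Since $\sigma_0/\sigma_e=1-b_e/(2-\iota_0)\in[1-e,1]$, we have $0\le\eta_t\le4\epsilon\le\frac14$. The second fact gives
$$\int\eta_t(\theta)^2\,d\nu(\theta)\le16\epsilon^2Q^{1-j_t}.\tag{8}$$

*Step 3: most alternatives stay live.* Put $\lambda=\log_2(\mathrm e/\delta')=O(\Gamma)$. Call $\theta$ *live* at time $t$ if it was not hit before $t$ and $V_{t-1}(\theta)\le\lambda^{-2}$. The live set $\Theta_t$ is determined before $X_t$ is drawn.

Let $t_*$ be the first $t$ at which the sum of $Q^{-j_s}$ over gambles $s\le t$ reaches $16\delta'$, or $\infty$ if this never happens. Fix $t\le\min\{t_*,T\}$. The alternatives hit before $t$ have measure at most $16\delta'\le\frac18$. By (8),
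$$\int V_{t-1}\,d\nu\le16\epsilon^2Q\big(16\delta'+TQ^{-J-1}\big)\le272\,\epsilon^2Q\delta'\le\frac1{8\lambda^2}$$
for small $c_0$. Markov's inequality now gives $\nu(\Theta_t)\ge\frac34$.

*Step 4: every gamble hits many live alternatives.* Condition on the history before such a round $t$, and fix $j\in[J]$. The quantity $Q^j\nu(S_{t,j}\cap\Theta_t)$ is an average of $n$ independent $[0,1]$-valued variables, one for each tree. Its mean is $\nu(\Theta_t)\ge\frac34$. By Hoeffding's inequality, it is below $\frac12$ with probability at most $\mathrm e^{-n/8}\le1/(8TJ)$. Hence, with $\mathbb P_0$-probability at least $\frac78$,
$$\nu(S_{t,j}\cap\Theta_t)\ge\tfrac12Q^{-j}\qquad\text{for all }t\le\min\{t_*,T\}\text{ and all }j\in[J].\tag{9}$$

Let $E_\theta$ be the event that $\theta$ is hit while live. This can happen at most once for each $\theta$. So if (9) holds and $t_*\le T$, the set of $\theta$ for which $E_\theta$ occurs has measure at least $8\delta'$.

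Suppose, for contradiction, that $\mathbb P_0(t_*\le T)\ge\frac58$. Then both conditions hold with probability at least $\frac12$. Averaging over $\nu$ gives a $\theta$ with $\mathbb P_0(E_\theta)\ge4\delta'$.

*Step 5: change of measure.* Fix this $\theta$. The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ after $t$ rounds is
$$\mathcal L_t=\prod_{s\le t}\sqrt{1-\eta_s}\,\exp(\eta_s\xi_s^2/2),\qquad\xi_s=C_s/\sigma_0(\alpha_s).$$
Under $\mathbb P_0$, each $\xi_s$ is conditionally standard normal. The $(-\lambda)$-th power of one factor has conditional mean
$$(1-\eta_s)^{-\lambda/2}(1+\lambda\eta_s)^{-1/2}\le\exp(\lambda^2\eta_s^2).$$
Here we used $\lambda\ge1$, $-\log(1-x)\le x+x^2$ on $[0,\frac12]$, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Thus $\mathcal L_t^{-\lambda}\exp(-\lambda^2V_t)$ is a nonnegative supermartingale. Ville's inequality gives
$$\mathbb P_0\big(\exists t:\ V_t\le\lambda^{-2},\ \mathcal L_t\le\tfrac12\big)\le\mathrm e\,2^{-\lambda}=\delta'.$$
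Let $E_{\theta,t}$ be the event that $\theta$ is hit while live in round $t$. It is determined before $C_t$ is observed, and it implies $V_{t-1}\le\lambda^{-2}$. Therefore
$$\mathbb P_\theta(E_\theta)=\sum_t\mathbb E_0\big[\mathbf 1_{E_{\theta,t}}\mathcal L_{t-1}\big]\ge\tfrac12(4\delta'-\delta')>\delta'.$$
A hit is an overdose under $\theta$, so this contradicts $\delta'$-safety.

*Step 6: regret.* We conclude that $\mathbb P_0(t_*>T)\ge\frac38$. On this event there are fewer than $16\delta'Q^J\le T/2$ gambles, and every other round has regret at least $\epsilon$. With probability at least $1-\delta'$ there is no overdose, and hence no round with negative regret. Since $\frac38-\delta'\ge\frac13$, the proof is complete. ∎

### D.2 Proof of Theorem 2

Take
$$\iota_e(u)=\min\big\{(1-\rho)u,\ \max\{u,(1-\rho)(u-e)\}\big\}.$$
This function is 1-Lipschitz and lies between $u$ and $(1-\rho)u$, so $\Psi\circ\iota_e\in\mathcal H$. It also lies between $(1-\rho)(u-e)$ and $(1-\rho)u$, so $0\le b_e\le e$. At $u=e-v$ it equals $(1-\rho)(u-e)=\iota_0(-v)$ whenever $e\le\rho v$. Hence the family hides $\psi(v)=\rho v$.

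Let $J=K-1$, $x=(T/\delta')^{1/K}\ge100K$ and $Q=\lceil x\rceil$. Then $\delta'Q^K\ge T$, and
$$\delta'Q^{K-1}\le(T/x)(1+1/x)^K\le T/32.$$
Set $v_{j+1}=(v_j+\zeta)/\rho$, with $\zeta$ chosen so that $v_J=\epsilon$. Then $\epsilon/\zeta=\sum_{j=1}^J\rho^{-j}\le K\rho^{-(K-1)}$, so the condition on $d$ holds with $C_1=\sqrt{C_0}$.

Since $Q\le2x$, we have $T/\sqrt{Q\delta'}\ge\sqrt{T/2}\,(T/\delta')^{(K-1)/(2K)}$. Proposition 1 gives the claim. ∎

### D.3 Proof of Corollary 1

In (a) and (b) we have $D,B=d^{1+o(1)}$. All prefactors in Theorems 1 and 2 are then $T^{o(1/\log d)}$.

(a) Here $\rho^K\sqrt D\to0$, while $\rho^{K-1}\sqrt d$ is a positive power of $d$. Both theorems apply with the same $K$.

(b) Consider the least $K$ allowed by Theorem 1 and the largest $K$ satisfying the condition on $d$ in Theorem 2. Both equal $(1+o(1))\log d/(2\log(1/\rho))$. The condition $T/\delta'\ge(100K)^K$ holds because $\log T/\log^2d\to\infty$.

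(c) Fix $K\ge2$ with $1-\frac1{2K}>\beta$. Apply Theorem 2 with $T=\lfloor\exp(c'd^{1/3})\rfloor$, where $c'>0$ is small in terms of $K$ and $\rho$. ∎

## E Smooth Risk Curves and Safety in Expectation

### E.1 Proof of Theorem 3(a)

For $I=[a,a+w]$ with $w>0$, let $\pi$ be uniform on $\{a-w,a\}$. Take $y>y'$ in $I$, $p\in\mathcal P(y)$ and $p'\in\mathcal P(y')$, and put $\Delta=p'-p$. By (1), $\Delta(y)\ge\ell(y-y')$. The derivative of $\Delta$ is $2M$-Lipschitz, so linear extrapolation from $a-w$ and $a$ gives
$$\Delta(y)\le2|\Delta(a)|+|\Delta(a-w)|+M(y-a)(y-a+w)\le4\|\Delta\|_\pi+2Mw^2.$$
Let $\kappa=\max\{1,2M/\ell\}$. Use this probe when $\kappa w^2<\rho w$, and the probe of Lemma 1 otherwise. The resulting rule is conservative, so Lemma 2 gives safety. Its modulus is
$$\varphi(w)=\min\{\rho w,\kappa w^2\},\qquad\Lambda=\max\{1,4/\ell\}.$$

Put $w_*=1/(8\kappa\sqrt D)$. Choose $q$ so that $2\Lambda\gamma=(1-\rho)\kappa w_*^2$. Then $q\le\frac12$ and $1/q=O(D^2B/\delta')$. Let $K$ be the least integer with $\omega_{K-1}(\frac12)\le w_*$.

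While $\omega_k>w_*$, we have both $\omega_{k+1}\le\frac{1+\rho}2\omega_k$ and $2\kappa\omega_{k+1}\le(2\kappa\omega_k)^2$. The first inequality brings $2\kappa\omega_k$ below $\frac12$ in $O(1)$ steps. The second then brings it to $2\kappa w_*=1/(4\sqrt D)$ within $\lceil\log_2\log_2(4\sqrt D)\rceil$ further steps. So $K\le\log_2\log D+O(1)$.

It remains to sum the widths over dyadic scales.

- For $w\le w_*$, we have $\varphi(w)\le w/(8\sqrt D)$, so Lemma 4 applies with $k=1$. For any $\epsilon>0$, these scales contribute at most $T\epsilon+2+160D\Lambda^2B/\epsilon$. The best $\epsilon$ gives $O(\Lambda\sqrt{DBT})$.
- For $w>w_*$, we have $\varphi(\omega_{K-1}(w))\le\kappa w_*^2\le w/(8\sqrt D)$, so Lemma 4 applies with $k=K$. These scales contribute at most $2+160D\Lambda^2B/(q^{K-1}w_*)\le(CD^2B/\delta')^K$.

Lemma 3 completes the proof. ∎

### E.2 Proof of Theorem 3(b)

Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by 0 on the left and by 1 on the right. Then $0\le\chi'\le\frac32$, and $\chi'$ is 6-Lipschitz. For $e>0$, put
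$$\iota_e(u)=(1-\rho)\Big(u-e\,\chi\Big(\frac{-\rho u}{3\sqrt e}\Big)\Big).$$
We have $\iota_e(0)=0$, $\iota_e'\in[1-\rho,1]$, and $\iota_e'$ is 1-Lipschitz. Hence $\Psi\circ\iota_e\in\mathcal H_M$. Moreover,
$$b_e(v)=(1-\rho)\,e\,\Big(1-\chi\Big(\frac{\rho(v-e)}{3\sqrt e}\Big)\Big)\in[0,e],$$
and this vanishes when $v\ge4\sqrt e/\rho$. So the family hides $\psi(v)=2\beta v^2$, where $\beta=\rho^2/32$.

Apply Proposition 1 with $J=\lfloor\log\log d\rfloor$ and $Q=d$. The conditions on $T$ and $\delta'$ hold for $d\ge128$. Here $\Gamma=(J+1)\log d$ and $\epsilon=c_0/\Gamma$.

Set $v_j=\beta v_{j+1}^2$ for $1\le j<J$, and $\zeta=\beta v_1^2$. Then $v_j+\zeta\le\psi(v_{j+1})$ for all $j<J$, and $\beta\zeta=(\beta\epsilon)^{2^J}$. Since $2^J\le(\log d)^{0.7}$,
$$\epsilon/\zeta\le\exp\big(O((\log d)^{0.7}\log\log d)\big)=d^{o(1)}.$$
For large $d$, the condition on the dimension therefore holds, and $\epsilon T/2\ge T/\log^2d$. ∎

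### E.3 Proof of Theorem 4

Take $K=1$, $n=\lceil8\sqrt D\rceil$ and $\vartheta=\ell/(\ell+L)$. For $I=[a,a+w]$, let $\pi_I$ put mass $1-\vartheta$ on $a-w$, and mass $\vartheta/n$ on each grid point $a+iw/n$ with $i\in[n]$.

On $\mathcal E$ we have $m(X_t)\in I_{t,0}$, and doses played in step 2 are safe. In a ladder round, (1) and the Lipschitz property bound the average risk by
$$\delta-(1-\vartheta)\ell w_t+\vartheta Lw_t=\delta.$$
This proves safety in expectation.

For the modulus, suppose that $y,y'\in I$ satisfy $y-y'>w/n$. Then some grid point $x$ lies in $[y',y]$, and (1) gives
$$p'(x)-p(x)\ge\ell(x-y')+\ell(y-x)=\ell(y-y').$$
So (2) holds with $\varphi(w)=w/n$ and $\Lambda=\max\{1,\sqrt{n/\vartheta}/\ell\}=O(D^{1/4})$.

Lemma 4 now applies with $k=1$ at every scale $w\ge2/T$. As in E.1, the widths sum to $O(\Lambda\sqrt{DBT})$, and Lemma 3 gives the bound. ∎
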